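# Full Bounded Quantification Is Decidable in Martin-Löf Type Theory When Bounds Respect Universe Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universe restricts the size of a type variable. Bounded quantification also restricts the variable by a subtype or a supertype. Together with contravariant function types, such bounds give the full quantifier rule of System F<:, which has undecidable subtyping even without dependent types.

We show that universe levels remove this obstacle. We present BU, a predicative Martin-Löf type theory with Π, Σ, identity types, natural numbers with large elimination, a top type, and untyped βη-conversion. Every universe may carry a lower and an upper bound, and bounds may be computed from terms. Two conditions apply: the bounds live in the universe that they constrain, and the lower bound is a subtype of the upper one. We prove that BU is consistent and weakly normalizing after erasure of annotations, that it has principal types, and that its subtyping and type checking are decidable. The proof uses one Kripke model, whose rank justifies both the elimination of transitivity and the termination of the algorithm. The level condition is tight. If a lower bound may lie one level higher, the theory remains consistent and normalizing, but subtyping becomes undecidable.

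## 1 Introduction

A cumulative universe hierarchy equips a type theory with subtyping. Jiang and Hu [2026] recently mechanized its contravariant form, whose central rule is

$$\frac{\Gamma\vdash A'\le A\qquad \Gamma,x:A'\vdash B\le B'}{\Gamma\vdash \Pi(x:A).B\le\Pi(x:A').B'}$$

They verify two decision procedures for a core Martin-Löf type theory (MLTT), and discuss how these might scale to other subtyping features. In their calculus, a subtype and its supertype have the same shape and differ only in universe levels.

The rule compares the output types under the narrower input type. When $x$ ranges over a universe, the rule therefore changes what is known about a *type* variable. This is harmless if all that is known is a level. However, a universe is only the simplest classifier of types. The power types of Cardelli [1988] classify the subtypes of a given type. Module signatures and Scala's type members constrain an abstract type from above and below. With such classifiers, the rule above specializes to

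$$\frac{\Gamma\vdash A'\le A\qquad \Gamma,X\le A'\vdash B\le B'}{\Gamma\vdash \forall(X\le A).B\le\forall(X\le A').B'}$$

This is the full rule of System F<:, which Pierce [1994] proved undecidable. Subtyping is also undecidable for path-dependent types [Hu and Lhoták 2020] and for higher-order type intervals [Stucki and Giarrusso 2021]. The usual remedy is to weaken the rule. In particular, the dependent type theories of Zwanenburg [1999] and of Yang and Oliveira [2017] compare bounded quantifiers only when their bounds agree.

In this paper, we keep the full rule and require the bounds to respect the universe hierarchy that the type theory already has. We replace the $i$-th universe by a family $\mathsf U_i[L,B]$, classifying the types of level $i$ that lie between $L$ and $B$. We require that $L$ and $B$ have level $i$, and that $L\le B$. Under these conditions, we make the following contributions.

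1. We define BU, an MLTT with bounded universes and untyped conversion. It has full bounded quantification, bounded existentials, bounded type operators of every order, and bounds computed by large elimination.
2. We construct a Kripke model in which the bounds of a neutral type are its components. The model yields normalization, consistency, and an inversion principle for subtyping in every context (Theorems 4.9 and 4.10).
3. We prove that subtyping is decidable (Theorem 5.1), that principal types exist, and that type checking is decidable (Theorem 6.2). We know of no earlier decision procedure for a dependent type theory with the full subsumptive rule.
4. We prove that admitting lower bounds one level too high makes subtyping undecidable, while normalization, consistency and inversion survive (Theorem 7.2).

Section 2 explains the ideas, and Section 3 defines BU. Section 4 builds the model. Sections 5 and 6 give the algorithms, and Section 7 proves the undecidability result. Sections 8 and 9 discuss limitations and related work. The proofs are on paper and have not been mechanized.

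## 2 An Overview of BU

### 2.1 BU by Examples

A type $A$ is turned into a term $\ulcorner A\urcorner$, and a term $M$ of a universe is decoded to the type $\mathsf{El}\,M$. We leave both operations implicit in these examples. The marker $\bullet$ means that there is no lower bound, and the ordinary universe is $\mathsf U_i:=\mathsf U_i[\bullet,\top]$.

*Bounded quantification.* Write $\forall(X\le A).B$ for $\Pi(X:\mathsf U_0[\bullet,A]).B$. Let $P=\mathsf{Nat}\times\top$ and $Q=\mathsf{Nat}\times P$. These are extensible tuples, and $Q\le P$. Then

$$\forall(X\le P).\,X\to X\quad\le\quad\forall(X\le Q).\,X\to Q .$$

The two bounds differ, and the comparison of the bodies uses the narrower one.

*Signature matching.* A manifest type component matches an abstract one:

$$\Sigma(X:\mathsf U_0[\mathsf{Nat},\mathsf{Nat}]).\,\mathsf{Nat}\to\mathsf{Nat}\quad\le\quad\Sigma(X:\mathsf U_0).\,X\to X .$$

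*Subtyping by induction.* Define $T\,n$ by recursion with base $\top$ and step $X\mapsto\mathsf{Nat}\times X$. Define $T'\,n$ with base $P$, the same step, and the motive $n.\,\mathsf U_0[\bullet,T\,n]$. Then $T'\,n\le T\,n$ holds for a variable $n$, although both types are stuck.

### 2.2 Why the Algorithm Terminates

The algorithm reduces two types to head form and compares them structurally. A stuck type is *promoted* to its upper bound when it is on the left, and to its lower bound when it is on the right.

Subtypes no longer share a shape, so we cannot compare normal forms in lockstep. Measuring their size does not help either. Promotion replaces a variable by a bound that may be arbitrarily large, and the Π rule changes that bound as the comparison proceeds.

We use a semantic measure. In a predicative computability model, every type has an ordinal rank. The rank of $\Pi(x:A).B$ exceeds that of $B[N/x]$ for *every* computable $N$ in $A$. We arrange in addition that the rank of a stuck type exceeds the ranks of its bounds. Promotion then lowers the rank. So does the Π rule, because a variable with a narrower bound is one of the computable members of $A$.

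This is where the level condition enters. The types of level $i$ must all be constructed before $\mathsf U_i[L,B]$ is interpreted. Among them are the variables of this universe, so their bounds must already exist at level $i$.

## 3 MLTT with Bounded Universes

### 3.1 Syntax

$$\begin{array}{lrcl}
\text{Types} & A,B,C &::=& \top\mid\mathsf{Nat}\mid\mathsf{Id}\,A\,M\,N\mid\Pi(x:A).B\mid\Sigma(x:A).B\mid\mathsf U_i[L,B]\mid\mathsf{El}\,M\\
\text{Lower bounds} & L &::=& \bullet\mid A\\
\text{Terms} & M,N &::=& x\mid\ulcorner A\urcorner\mid\lambda(x:A).M\mid M\,N\mid (M,N)_{x:A.B}\mid M.1\mid M.2\\
&&\mid&\mathsf{zero}\mid\mathsf{succ}\,M\mid\mathsf{rec}(x.C,\,Z,\,y\,r.S,\,N)\\
&&\mid&\mathsf{refl}_A\,M\mid\mathsf J(A,\,M,\,y\,q.C,\,D,\,N,\,P)\\
\text{Neutrals} & e &::=& x\mid e\,N\mid e.1\mid e.2\mid\mathsf{rec}(\dots,e)\mid\mathsf J(\dots,e)
\end{array}$$

Expressions are taken up to α-equivalence. We write $B[N]$ for substitution when the variable is clear. A type is *canonical* if it is not of the form $\mathsf{El}\,M$, and *neutral* if it is $\mathsf{El}\,e$.

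*Erasure* removes the annotations of $\lambda$ and of pairs, both arguments of $\mathsf{refl}$, and the symbols $\ulcorner\cdot\urcorner$ and $\mathsf{El}$. It commutes with substitution. Its target is a one-sorted untyped calculus, in which $\mathsf U_i[\bullet,-]$ and $\mathsf U_i[-,-]$ are different symbols. That calculus has β and η for functions, the projection rules, and the rules

$$\mathsf{rec}(\dots,\mathsf{zero})\to Z,\qquad \mathsf{rec}(\dots,\mathsf{succ}\,N)\to S[N,\mathsf{rec}(\dots,N)],\qquad \mathsf J(\dots,\mathsf{refl})\to D .$$

Two expressions are *convertible*, written $\approx$, if their erasures are equal under these rules. An expression is *normalizable* if its erasure has a normal form.

### 3.2 Judgments

There are four judgments: $\vdash\Gamma$, type formation at a level $\Gamma\vdash_i A$, typing $\Gamma\vdash M:A$, and subtyping $\Gamma\vdash A\le B$. We write $\Gamma\vdash A$ if $\Gamma\vdash_iA$ for some $i$. The empty context is well formed, and $\Gamma\vdash A$ gives $\vdash\Gamma,x:A$ for a fresh $x$.

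We adopt one convention for $\bullet$, both here and in the model. A condition saying that $\bullet$ is a type, or that it lies below something, is true. A condition saying that a type lies below $\bullet$ is false.

*Type formation.* Here $\mathsf Q$ is Π or Σ.

$$\frac{\vdash\Gamma}{\Gamma\vdash_0\top}\qquad\frac{\vdash\Gamma}{\Gamma\vdash_0\mathsf{Nat}}\qquad\frac{\Gamma\vdash_iA}{\Gamma\vdash_{i+1}A}\qquad\frac{\Gamma\vdash_iA\quad\Gamma,x:A\vdash_iB}{\Gamma\vdash_i\mathsf Q(x:A).B}\qquad\frac{\Gamma\vdash_iA\quad\Gamma\vdash M:A\quad\Gamma\vdash N:A}{\Gamma\vdash_i\mathsf{Id}\,A\,M\,N}$$

$$\frac{\Gamma\vdash_iL\quad\Gamma\vdash_iB\quad\Gamma\vdash L\le B}{\Gamma\vdash_{i+1}\mathsf U_i[L,B]}\qquad\frac{\Gamma\vdash M:\mathsf U_i[L,B]}{\Gamma\vdash_i\mathsf{El}\,M}$$

*Typing.*

$$\frac{\vdash\Gamma\quad x:A\in\Gamma}{\Gamma\vdash x:A}\qquad\frac{\Gamma\vdash M:A\quad\Gamma\vdash A\le B}{\Gamma\vdash M:B}\qquad\frac{\Gamma\vdash_iA}{\Gamma\vdash\ulcorner A\urcorner:\mathsf U_i[A,A]}$$

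$$\frac{\Gamma\vdash\Pi(x:A).B\quad\Gamma,x:A\vdash M:B}{\Gamma\vdash\lambda(x:A).M:\Pi(x:A).B}\qquad\frac{\Gamma\vdash M:\Pi(x:A).B\quad\Gamma\vdash N:A}{\Gamma\vdash M\,N:B[N]}$$

$$\frac{\Gamma\vdash\Sigma(x:A).B\quad\Gamma\vdash M:A\quad\Gamma\vdash N:B[M]}{\Gamma\vdash(M,N)_{x:A.B}:\Sigma(x:A).B}\qquad\frac{\Gamma\vdash M:\Sigma(x:A).B}{\Gamma\vdash M.1:A}\qquad\frac{\Gamma\vdash M:\Sigma(x:A).B}{\Gamma\vdash M.2:B[M.1]}$$

$$\frac{\vdash\Gamma}{\Gamma\vdash\mathsf{zero}:\mathsf{Nat}}\qquad\frac{\Gamma\vdash M:\mathsf{Nat}}{\Gamma\vdash\mathsf{succ}\,M:\mathsf{Nat}}\qquad\frac{\Gamma\vdash\mathsf{Id}\,A\,M\,M}{\Gamma\vdash\mathsf{refl}_A\,M:\mathsf{Id}\,A\,M\,M}$$

$$\frac{\Gamma,x:\mathsf{Nat}\vdash C\quad\Gamma\vdash Z:C[\mathsf{zero}]\quad\Gamma,y:\mathsf{Nat},r:C[y]\vdash S:C[\mathsf{succ}\,y]\quad\Gamma\vdash N:\mathsf{Nat}}{\Gamma\vdash\mathsf{rec}(x.C,Z,y\,r.S,N):C[N]}$$

$$\frac{\begin{array}{c}\Gamma\vdash A\quad\Gamma\vdash M:A\quad\Gamma\vdash N:A\quad\Gamma,y:A,q:\mathsf{Id}\,A\,M\,y\vdash C\\ \Gamma\vdash D:C[M,\mathsf{refl}_A\,M]\quad\Gamma\vdash P:\mathsf{Id}\,A\,M\,N\end{array}}{\Gamma\vdash\mathsf J(A,M,y\,q.C,D,N,P):C[N,P]}$$

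*Subtyping.*

$$\frac{\Gamma\vdash A\quad\Gamma\vdash B\quad A\approx B}{\Gamma\vdash A\le B}\qquad\frac{\Gamma\vdash A\le B\quad\Gamma\vdash B\le C}{\Gamma\vdash A\le C}\qquad\frac{\Gamma\vdash A}{\Gamma\vdash A\le\top}$$

$$\frac{\Gamma\vdash M:\mathsf U_i[L,B]}{\Gamma\vdash\mathsf{El}\,M\le B}\qquad\frac{\Gamma\vdash M:\mathsf U_i[L,B]\quad L\ne\bullet}{\Gamma\vdash L\le\mathsf{El}\,M}$$

The remaining three rules have two further premises each, stating that both sides of the conclusion are well formed.

$$\frac{i\le j\quad\Gamma\vdash L'\le L\quad\Gamma\vdash B\le B'}{\Gamma\vdash\mathsf U_i[L,B]\le\mathsf U_j[L',B']}$$

$$\frac{\Gamma\vdash A'\le A\quad\Gamma,x:A'\vdash B\le B'}{\Gamma\vdash\Pi(x:A).B\le\Pi(x:A').B'}\qquad\frac{\Gamma\vdash A\le A'\quad\Gamma,x:A\vdash B\le B'}{\Gamma\vdash\Sigma(x:A).B\le\Sigma(x:A').B'}$$

Subtyping itself need not respect levels. For example, $\top$ has level $0$ and lies above the types of every level.

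### 3.3 Syntactic Properties

We write $\Delta\succeq\Gamma$ if $\Delta$ is a well-formed context obtained by appending entries to $\Gamma$. The following facts are proved by the usual inductions on derivations, and we use them without comment.

- All judgments are stable under weakening and well-typed substitution.
- Their contexts, and the types occurring in $M:A$ and $A\le B$, are well formed.
- A well-formed type satisfies the premises of a formation rule for its head.
- If $\Gamma\vdash M:A$, then the rule for the head of $M$ gives $M$ some type below $A$.

The untyped calculus is a left-linear pattern rewrite system. Its only critical pairs are the trivial ones between β and η. Such weakly orthogonal systems are confluent [van Oostrom and van Raamsdonk 1994]. In the next lemma, the *parts* of an expression are its immediate subexpressions that survive erasure.

**Lemma 3.1 (Consequences of confluence).**

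1. Convertible canonical types have the same head symbol and convertible parts. A canonical type is never convertible to a neutral one. Also $\mathsf{zero}\not\approx\mathsf{succ}\,\mathsf{zero}$.
2. Convertible neutrals are the same variable, or have the same last eliminator and convertible parts.
3. Normalizability is closed under $\approx$. Conversion of normalizable expressions is decidable.
4. A canonical type, a neutral or a successor is normalizable if its parts are. A term $M$ is normalizable if $M\,x$ is, for a fresh $x$, or if both $M.1$ and $M.2$ are.

*Proof.* The erasures of canonical types, neutrals, $\mathsf{zero}$ and successors never reduce at the root, and their reducts keep their form. With confluence, this gives (1), (2) and the first claim of (4). For (3), normal forms are unique and can be found by breadth-first search.

If $M\,x$ has normal form $V$, then $M$ is equal to $\lambda x.V$ after erasure. This term is either normal or η-contracts to a subterm of $V$. Finally, consider a reduction of $M.1$ to normal form. Either it normalizes $M$, or it reduces $M$ to a pair, whose entries are convertible to $M.1$ and $M.2$. ∎

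## 4 A Kripke Model and its Fundamental Theorem

### 4.1 Head Forms and the Bounds of Neutrals

Weak-head reduction $\longrightarrow$ acts on annotated syntax. It contracts β-redexes, projections of pairs, $\mathsf{rec}$ and $\mathsf J$ on constructors, and $\mathsf{El}\ulcorner A\urcorner\longrightarrow A$. It reduces inside the scrutinee of an eliminator and inside $\mathsf{El}$. It is deterministic and contained in $\approx$. If a type $A$ reduces to a canonical or neutral type, we call the result $A^\circ$.

Fix a context $\Gamma$. The type $\mathrm{ty}(e)$ of a neutral and the exposure $\mathrm{ex}(A)$ of a type are the partial functions defined by mutual recursion as follows.

$$\begin{array}{ll}
\mathrm{ty}(x)=\Gamma(x)\\
\mathrm{ty}(e\,N)=B[N] & \text{if }\mathrm{ex}(\mathrm{ty}(e))=\Pi(x:A).B\\
\mathrm{ty}(e.1)=A,\quad\mathrm{ty}(e.2)=B[e.1] & \text{if }\mathrm{ex}(\mathrm{ty}(e))=\Sigma(x:A).B\\
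\mathrm{ty}(\mathsf{rec}(x.C,Z,y\,r.S,e))=C[e]\\
\mathrm{ty}(\mathsf J(A,M,y\,q.C,D,N,e))=C[N,e]\\
\mathrm{ex}(A)=A^\circ & \text{if }A^\circ\text{ is canonical}\\
\mathrm{ex}(A)=\mathrm{ex}(B) & \text{if }A^\circ=\mathsf{El}\,e\text{ and }\mathrm{ex}(\mathrm{ty}(e))=\mathsf U_j[L,B]
\end{array}$$

In the last case we call $L$ and $B$ *the bounds of* $e$. Extending $\Gamma$ does not change any defined value.

**Lemma 4.1 (Invariance).** Whenever both sides are defined, $e\approx e'$ implies $\mathrm{ty}(e)\approx\mathrm{ty}(e')$, and $A\approx A'$ implies $\mathrm{ex}(A)\approx\mathrm{ex}(A')$. Hence convertible neutrals have convertible bounds.

*Proof.* Induct on the computation of the left side. By Lemma 3.1(1,2), both computations use the same equation, on convertible arguments. ∎

The following *head rules* for comparing $A$ with $A'$ will be used in the model, in the inversion principle and in the algorithm.

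| Rule | $A^\circ$ | $A'^\circ$ | Premises |
|---|---|---|---|
| top | any | $\top$ | none |
| same | $\mathsf{Nat}$, an identity type, or neutral | likewise | $A^\circ\approx A'^\circ$ |
| pi | $\Pi(x:A_1).A_2$ | $\Pi(x:A_1').A_2'$ | $A_1'\le A_1$, then $A_2\le A_2'$ under $x:A_1'$ |
| sigma | $\Sigma(x:A_1).A_2$ | $\Sigma(x:A_1').A_2'$ | $A_1\le A_1'$, then $A_2\le A_2'$ under $x:A_1$ |
| univ | $\mathsf U_j[L,B]$ | $\mathsf U_{j'}[L',B']$ | $j\le j'$, $L'\le L$, $B\le B'$ |
| upper | $\mathsf{El}\,e$, with upper bound $B$ | any | $B\le A'$ |
| lower | any | $\mathsf{El}\,e'$, with lower bound $L'\neq\bullet$ | $A\le L'$ |

### 4.2 Computable Types and Semantic Subtyping

We define three notions together: computability of a type at a level, $\Gamma\Vdash_iA$; its set of members $[\![A]\!]_\Gamma$; and semantic subtyping $\Gamma\Vdash A\sqsubseteq A'$ between computable types.

**Definition 4.2.** Both $\Gamma\Vdash_iA$ and membership are given by cases on $A^\circ$. In every case, $\Gamma\Vdash_iA$ requires that $A^\circ$ exists, $\Gamma\vdash A$ and $\Gamma\vdash A^\circ$. In every case, $M\in[\![A]\!]_\Gamma$ requires $\Gamma\vdash M:A$. The further conditions are these.

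- **$\top$.** The type has no condition. Members are normalizable.
- **$\mathsf{Nat}$.** The type has no condition. Membership is inductive. A member reduces to $\mathsf{zero}$, to the successor of a member, or to a normalizable $e$ with $\Gamma\vdash e:A$.
- **$\mathsf{Id}\,A_1\,N\,N'$.** The type is normalizable. Either a member reduces to a $\mathsf{refl}$ and $N\approx N'$, or it reduces to a normalizable $e$ with $\Gamma\vdash e:A$.
- **$\Pi(x:A_1).A_2$.** For all $\Delta\succeq\Gamma$ we have $\Delta\Vdash_iA_1$, and $\Delta\Vdash_iA_2[N]$ for all $N\in[\![A_1]\!]_\Delta$. Members satisfy $M\,N\in[\![A_2[N]]\!]_\Delta$ for all such $\Delta$ and $N$.
- **$\Sigma(x:A_1).A_2$.** The condition on the type is as for Π. Members satisfy $M.1\in[\![A_1]\!]_\Gamma$ and $M.2\in[\![A_2[M.1]]\!]_\Gamma$.
- **$\mathsf U_j[L,B]$.** We have $j<i$, $\Gamma\Vdash_jL$, $\Gamma\Vdash_jB$ and $\Gamma\Vdash L\sqsubseteq B$. Members satisfy $\Gamma\Vdash_j\mathsf{El}\,M$ and $\Gamma\Vdash L\sqsubseteq\mathsf{El}\,M\sqsubseteq B$.
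- **$\mathsf{El}\,e$.** The neutral $e$ is normalizable, $\mathrm{ex}(\mathrm{ty}(e))=\mathsf U_j[L,B]$ and $\Gamma\vdash e:\mathsf U_j[L,B]$. Moreover $\Gamma\Vdash_iL$, $\Gamma\Vdash_iB$ and $\Gamma\Vdash L\sqsubseteq B$. Members belong to $[\![B]\!]_\Gamma$.

We have $\Gamma\Vdash A\sqsubseteq A'$ if $\Gamma\vdash A\le A'$ and some head rule applies, with its subtyping premises read as $\sqsubseteq$. For pi and sigma, the premises are required in every $\Delta\succeq\Gamma$, and the second one is read as

$$\Delta\Vdash A_2[N]\sqsubseteq A_2'[N]\quad\text{for all }N\in[\![A_1]\!]_\Delta\cap[\![A_1']\!]_\Delta .$$

The *components* of $(\Gamma,A)$ are the types in context that its condition requires to be computable.

To see that this is a definition, construct the levels in order. Level $i$ starts with the types of all lower levels. At each ordinal stage, it admits the pairs $(\Gamma,A)$ whose condition is met by pairs already present, until nothing more can be added. The *rank* of a pair is the stage at which it is admitted, with stages numbered consecutively across levels. Hence:

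- every component has smaller rank;
- every computable type of level $j$ has smaller rank than every computable type with head form $\mathsf U_j[L,B]$.

The members of a newly admitted type are determined by types of smaller rank. On the pairs present, $\sqsubseteq$ is defined by recursion on the multiset of the two ranks, since each premise involves a component. The clauses for members and for $\sqsubseteq$ mention neither $i$ nor the stage, so their values never change.

We write $\Gamma\Vdash A$ if $\Gamma\Vdash_iA$ for some $i$, and omit contexts when they are clear. *Induction on ranks* means induction on the multiset of the ranks of the types in a statement. This multiset decreases when a type is replaced by finitely many types of smaller rank [Dershowitz and Manna 1979].

### 4.3 Properties of the Model

**Lemma 4.3 (Monotonicity).** Computability at level $i$, membership and $\sqsubseteq$ are preserved from $\Gamma$ to every $\Delta\succeq\Gamma$.

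*Proof.* Simultaneous induction on ranks in $\Gamma$. Every condition either quantifies over all extensions, is syntactic and stable under weakening, or is an instance of the lemma at smaller ranks. ∎

**Lemma 4.4 (Conversion).** If $A$ and $A'$ are computable in $\Gamma$ and $A\approx A'$, then $A\sqsubseteq A'$.

*Proof.* Induction on ranks. The conversion rule gives $A\le A'$. By Lemma 3.1(1), the two head forms are of the same kind. For $\top$ use top. For $\mathsf{Nat}$, identity types and neutral types use same. In the other cases the corresponding components are convertible, so the induction hypothesis gives the premises of pi, sigma or univ. ∎

**Lemma 4.5 (Reification and reflection).** Suppose $\Gamma\Vdash A$.

1. $A$ is normalizable and $\mathrm{ex}(A)$ is defined.
2. Every member of $A$ is normalizable.
3. If $e$ is normalizable, $\Gamma\vdash e:A$ and $\mathrm{ex}(\mathrm{ty}(e))=\mathrm{ex}(A)$, then $e\in[\![A]\!]_\Gamma$.

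In particular, a variable is a member of its declared type whenever that type is computable.

*Proof.* Induction on the rank. The cases $\top$, $\mathsf{Nat}$ and $\mathsf{Id}$ follow from the definitions and Lemma 3.1(3,4).

*Π and Σ.* Let $\Delta=\Gamma,x:A_1$. By induction, $x\in[\![A_1]\!]_\Delta$. So $(\Delta,A_2)$ is a component, and (1) follows by induction. For (2), induction shows that $M\,x$ is normalizable in the Π case, and that $M.1$ and $M.2$ are in the Σ case. Now apply Lemma 3.1(4).

For (3) we have $\mathrm{ex}(\mathrm{ty}(e))=A^\circ$. In the Π case, let $N$ be a member of $A_1$ in an extension of $\Gamma$. Then $e\,N$ is a normalizable neutral of type $A_2[N]$, and $\mathrm{ty}(e\,N)=A_2[N]$. So $e\,N$ is a member by induction. In the Σ case, apply induction in the same way to $e.1$ and then to $e.2$.

*$\mathsf U_j[L,B]$.* Part (1) holds by induction. For (2), $\mathsf{El}\,M$ has smaller rank and the same erasure as $M$. For (3), the bounds of $e$ are $L$ and $B$, and $\Gamma\vdash e:\mathsf U_j[L,B]$. Therefore $\Gamma\Vdash_j\mathsf{El}\,e$. Lemma 4.4 gives $L\sqsubseteq L$ and $B\sqsubseteq B$, so lower and upper give $L\sqsubseteq\mathsf{El}\,e\sqsubseteq B$.

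*A neutral type with upper bound $B$.* The type is normalizable by definition. We have $\mathrm{ex}(A)=\mathrm{ex}(B)$ and $\Gamma\vdash A\le B$. The remaining claims follow from those for $B$. ∎

The next lemma eliminates transitivity. The condition $L\sqsubseteq B$ on neutral types is used in the last case of each part.

**Lemma 4.6 (Inclusion and transitivity).**

1. If $A\sqsubseteq A'$, then $[\![A]\!]\subseteq[\![A']\!]$.
2. If $A\sqsubseteq A'$ and $A'\sqsubseteq A''$, then $A\sqsubseteq A''$.

*Proof.* Simultaneous induction on the ranks of the two or three types. The required declarative judgments follow by subsumption and transitivity. We use the notation of the head rules, with primes matching those of the types.

(1) Let $M\in[\![A]\!]$, and consider the rule used.

- *top.* Use Lemma 4.5(2).
- *same.* The case $\mathsf{Nat}$ is immediate. Convertible identity types have convertible endpoints, which settles that case. For neutral types, Lemmas 4.1 and 4.4 give $B\sqsubseteq B'$ for the upper bounds, and induction applies.
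- *pi.* Let $N\in[\![A_1']\!]_\Delta$. By induction, $N\in[\![A_1]\!]_\Delta$. Hence $M\,N\in[\![A_2[N]]\!]_\Delta\subseteq[\![A_2'[N]]\!]_\Delta$.
- *sigma.* By induction, $M.1\in[\![A_1]\!]\cap[\![A_1']\!]$. Hence $M.2\in[\![A_2[M.1]]\!]\subseteq[\![A_2'[M.1]]\!]$.
- *univ.* The type $\mathsf{El}\,M$ is computable at level $j\le j'$, and $L'\sqsubseteq L\sqsubseteq\mathsf{El}\,M\sqsubseteq B\sqsubseteq B'$. Each of these five types has smaller rank than $A$ or than $A'$. So (2) gives $L'\sqsubseteq\mathsf{El}\,M\sqsubseteq B'$.
- *upper.* We have $M\in[\![B]\!]\subseteq[\![A']\!]$.
- *lower.* We have $A\sqsubseteq L'\sqsubseteq B'$, where $L'$ and $B'$ are components of $A'$. Two uses of (1) give $M\in[\![B']\!]$.

(2) If the second hypothesis holds by top, so does the conclusion. If it holds by lower, induction on $A\sqsubseteq A'\sqsubseteq L''$ gives $A\sqsubseteq L''$, and we apply lower. If the first hypothesis holds by upper, induction on $B\sqsubseteq A'\sqsubseteq A''$ lets us apply upper. Assume that none of these cases applies. Then $A'^\circ\ne\top$.

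Suppose $A'^\circ$ is canonical. Both hypotheses then use the same rule. For same, use transitivity of $\approx$. For univ, apply induction to the bounds. For pi and sigma, apply induction to the input types. By (1), a common member $N$ of $A_1$ and $A_1''$ is also a member of $A_1'$. So induction applies to $A_2[N]\sqsubseteq A_2'[N]\sqsubseteq A_2''[N]$.

Suppose $A'^\circ$ is neutral. The first rule is same or lower, and the second is same or upper. When same is used, Lemmas 4.1 and 4.4 relate the corresponding bounds.

- *same, same.* Use same.
- *same, upper.* We have $B\sqsubseteq B'\sqsubseteq A''$. Use induction and upper.
- *lower, same.* We have $A\sqsubseteq L'\sqsubseteq L''$. Use induction and lower.
- *lower, upper.* We have $A\sqsubseteq L'\sqsubseteq B'\sqsubseteq A''$. Use induction on $\{A,L',B'\}$ and then on $\{A,B',A''\}$. ∎

By Lemmas 4.4 and 4.6, convertible computable types have the same members and are interchangeable in $\sqsubseteq$.

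**Lemma 4.7 (Expansion).**

1. If $\Gamma\vdash A$, $A\longrightarrow^*A'$ and $\Gamma\Vdash_iA'$, then $\Gamma\Vdash_iA$.
2. If $\Gamma\Vdash A$, $\Gamma\vdash M:A$, $M\longrightarrow^*M'$ and $M'\in[\![A]\!]$, then $M\in[\![A]\!]$.

*Proof.* Part (1) holds because $A^\circ=A'^\circ$. Part (2) is by induction on the rank, and is immediate for $\top$, $\mathsf{Nat}$ and $\mathsf{Id}$. For Π, use $M\,N\longrightarrow^*M'\,N$. For Σ, first obtain $M.1\in[\![A_1]\!]$. The types $A_2[M.1]$ and $A_2[M'.1]$ then have the same members, so induction applies to $M.2$. For a universe, apply (1) to $\mathsf{El}\,M\longrightarrow^*\mathsf{El}\,M'$ and interchange these two types. For a neutral type, pass to its upper bound. ∎

### 4.4 The Fundamental Theorem

Write $\sigma\in[\![\Gamma]\!]_\Delta$ if $\vdash\Delta$ and, for every $x:A$ in $\Gamma$, the type $A[\sigma]$ is computable in $\Delta$ with $\sigma(x)\in[\![A[\sigma]]\!]_\Delta$. Such a substitution is well typed. By Lemma 4.3, it keeps this property in extensions of $\Delta$.

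**Theorem 4.8 (Fundamental theorem).** Let $\sigma\in[\![\Gamma]\!]_\Delta$.

1. If $\Gamma\vdash_iA$, then $\Delta\Vdash_iA[\sigma]$.
2. If $\Gamma\vdash M:A$, then $\Delta\Vdash A[\sigma]$ and $M[\sigma]\in[\![A[\sigma]]\!]_\Delta$.
3. If $\Gamma\vdash A\le B$, then $A[\sigma]$ and $B[\sigma]$ are computable and $\Delta\Vdash A[\sigma]\sqsubseteq B[\sigma]$.

*Proof.* Induction on derivations, for all $\Delta$ and $\sigma$. The declarative conditions of Definition 4.2 follow from the substitution property and the rules of Section 3.2. We omit $[\sigma]$ from the notation.

*Type formation.* The cases $\top$, $\mathsf{Nat}$ and cumulativity are immediate. For Π and Σ, use the hypotheses in every $\Delta'\succeq\Delta$, with $\sigma$ extended by an arbitrary member of the input type. For $\mathsf{Id}$, use Lemma 4.5(1,2). For a universe, the three hypotheses are the required conditions. For $\mathsf{El}\,M$, the conclusion is part of $M\in[\![\mathsf U_i[L,B]]\!]$.

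*Subtyping.* Conversion is Lemma 4.4, and transitivity is Lemma 4.6(2). The rule for $\top$ is immediate. The two rules for bounds follow from $M\in[\![\mathsf U_i[L,B]]\!]$. In the last three rules, the well-formedness premises give computability. The other hypotheses, used in all extensions of $\Delta$, give the premises of univ, pi and sigma.

*Simple typing rules.* Variables, applications, projections, $\mathsf{zero}$, $\mathsf{succ}$ and $\mathsf{refl}$ follow from the definitions. Subsumption is Lemma 4.6(1).

*Codes.* Since $\Delta\Vdash_iA$ and $A\sqsubseteq A$, the type $\mathsf U_i[A,A]$ is computable. By Lemma 4.7(1), $\Delta\Vdash_i\mathsf{El}\ulcorner A\urcorner$. By Lemma 4.4, $A\sqsubseteq\mathsf{El}\ulcorner A\urcorner\sqsubseteq A$.

*Functions and pairs.* The first premise makes the type computable. For a member $N$ of $A$ in an extension of $\Delta$, the term $(\lambda(x:A).M)\,N$ reduces to $M[N]\in[\![B[N]]\!]$. Apply Lemma 4.7(2). For $p=(M,N)_{x:A.B}$, the same lemma gives $p.1\in[\![A]\!]$. Then $[\![B[M]]\!]=[\![B[p.1]]\!]$, and the lemma gives $p.2\in[\![B[p.1]]\!]$.

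*Recursion.* The type $C[N]$ is computable for every member $N$ of $\mathsf{Nat}$. Instantiating the bound variables by fresh variables and using Lemma 4.5 shows that $C$, $Z$ and $S$ are normalizable. Write $R(N)$ for the recursor applied to $N$. We prove $R(N)\in[\![C[N]]\!]$ by an inner induction on the membership of $N$.

The term $N$ reduces to a member $N_0$ of the form $\mathsf{zero}$, $\mathsf{succ}\,N'$ or $e$, and $[\![C[N]]\!]=[\![C[N_0]]\!]$. Accordingly, $R(N)$ reduces to $Z$, to $S[N',R(N')]$ or to $R(e)$. The first is a member of $C[N_0]$ by the outer hypothesis. The second is a member by the inner and outer hypotheses. The third is a member by Lemma 4.5(3), since $\mathrm{ty}(R(e))=C[e]$. Apply Lemma 4.7(2).

*Identity elimination.* For any member $N'$ of $A$, the type $\mathsf{Id}\,A\,M\,N'$ is computable. So $C[N',P']$ is computable for any member $P'$ of that type. This applies to $C[N,P]$, and with fresh variables it shows that $C$ is normalizable.

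If $P$ reduces to a $\mathsf{refl}$ and $M\approx N$, the eliminator reduces to $D$. This is a member of $C[M,\mathsf{refl}_A\,M]\approx C[N,P]$. Otherwise $P$ reduces to a well-typed normalizable $e$. Then $\mathsf J(\dots,e)$ is a member of $C[N,e]\approx C[N,P]$ by Lemma 4.5(3). In both cases, apply Lemma 4.7(2). ∎

If $\vdash\Gamma$, the identity substitution belongs to $[\![\Gamma]\!]_\Gamma$. This follows by induction on $\Gamma$ from Theorem 4.8(1) and Lemmas 4.3 and 4.5(3). Hence well-formed types are computable, well-typed terms are members of their types, and

$$\Gamma\vdash A\le A'\quad\text{if and only if}\quad\Gamma\Vdash A\sqsubseteq A'. \tag{$*$}$$

**Theorem 4.9 (Normalization and consistency).** Well-formed types and well-typed terms are normalizable. There is no closed term of type $\Pi(X:\mathsf U_i).\mathsf{El}\,X$.

*Proof.* The first claim is Lemma 4.5. A closed term as in the second claim would give a closed member of $\mathsf{Id}\;\mathsf{Nat}\;\mathsf{zero}\;(\mathsf{succ}\,\mathsf{zero})$. But the endpoints are not convertible, and no neutral is typable in the empty context. ∎

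**Theorem 4.10 (Inversion).** Let $\Gamma\vdash A$ and $\Gamma\vdash A'$. Then $\Gamma\vdash A\le A'$ if and only if some head rule applies and its premises hold declaratively.

*Proof.* Suppose $\Gamma\vdash A\le A'$. By $(*)$, some head rule applies semantically, and $\sqsubseteq$ implies $\le$. For the second premise of pi, take $\Delta=\Gamma,x:A_1'$ and $N=x$. This $N$ is a member of both input types by Lemmas 4.5(3) and 4.6(1). For sigma, take $\Delta=\Gamma,x:A_1$.

Conversely, computability says that $A^\circ$ and $A'^\circ$ are well formed. It also says that a neutral in head position has the universe type recording its bounds. So each head rule is derivable from the corresponding declarative rule, conversion and transitivity. ∎

## 5 A Subtyping Algorithm and its Correctness Proof

The algorithm $\mathrm{sub}_\Gamma(A,A')$ computes $A^\circ$ and $A'^\circ$, and tries each head rule of matching shape. It tests the premises from left to right, calling itself on the subtyping premises. It abandons a rule at the first premise that fails, and accepts if some rule succeeds. The order of the premises matters for termination.

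**Theorem 5.1 (Decidability of subtyping).** If $\Gamma\vdash A$ and $\Gamma\vdash A'$, then $\mathrm{sub}_\Gamma(A,A')$ terminates. It accepts if and only if $\Gamma\vdash A\le A'$.

*Proof.* Both types are computable, and we proceed by induction on their ranks. Computability ensures that the computations of their head forms and bounds terminate. The test in same terminates by Lemmas 4.5(1) and 3.1(3).

We check that each recursive call replaces one or both types by components. This is immediate for univ, upper, lower, and the first premises of pi and sigma.

The second premise of pi is tested only after the first has been accepted. By induction, $\Gamma\vdash A_1'\le A_1$ then holds. Let $\Delta=\Gamma,x:A_1'$. By weakening, $(*)$, and Lemmas 4.5(3) and 4.6(1),

$$x\in[\![A_1']\!]_\Delta\subseteq[\![A_1]\!]_\Delta .$$

So $(\Delta,A_2)$ and $(\Delta,A_2')$ are components of $(\Gamma,A)$ and $(\Gamma,A')$ respectively. The case of sigma is symmetric.

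By induction, every recursive call terminates and decides its premise. The algorithm therefore terminates, and Theorem 4.10 gives its correctness. ∎

## 6 From Subtyping to Type Checking

**Lemma 6.1 (Exposure).** If $\Gamma\vdash A$, then $\mathrm{ex}(A)$ is defined and $\Gamma\vdash A\le\mathrm{ex}(A)$. If moreover $\Gamma\vdash A\le C$, where $C$ is a Π type, a Σ type or a universe, then $\mathrm{ex}(A)$ is of the same kind and $\Gamma\vdash\mathrm{ex}(A)\le C$.

*Proof.* Induction on the rank of $A$. If $A^\circ$ is canonical, use Theorem 4.10. If it is neutral with upper bound $B$, then $A\le B$ and $\mathrm{ex}(A)=\mathrm{ex}(B)$. The only head rule that can compare $A$ with $C$ is upper. So $B\le C$, and induction applies. ∎

We define procedures $\mathrm{level}_\Gamma(A)$ and $\mathrm{infer}_\Gamma(M)$ by mutual recursion on expressions. To *check* $M$ against a well-formed type $A$ means to run $\mathrm{sub}(\mathrm{infer}(M),A)$. A procedure fails when one of its calls or tests fails.

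The procedure $\mathrm{level}$ returns:

- $0$ for $\top$ and $\mathsf{Nat}$;
- the maximum of the levels of the two parts for Π and Σ;
- $\mathrm{level}(A)$ for $\mathsf{Id}\,A\,M\,N$, after checking $M$ and $N$ against $A$;
- $i+1$ for $\mathsf U_i[L,B]$, after testing that the bounds have levels at most $i$ and then that $L\le B$;
- $j$ for $\mathsf{El}\,M$, if $\mathrm{ex}(\mathrm{infer}(M))=\mathsf U_j[L,B]$.

The procedure $\mathrm{infer}$ returns:

- $\Gamma(x)$ for $x$;
- $\mathsf U_i[A,A]$ for $\ulcorner A\urcorner$, where $i=\mathrm{level}(A)$;
- $\Pi(x:A).\,\mathrm{infer}_{\Gamma,x:A}(M)$ for $\lambda(x:A).M$, after $\mathrm{level}(A)$ succeeds;
- $B[N]$ for $M\,N$, if $\mathrm{ex}(\mathrm{infer}(M))=\Pi(x:A).B$ and $N$ checks against $A$;
- $A$ for $M.1$ and $B[M.1]$ for $M.2$, if $\mathrm{ex}(\mathrm{infer}(M))=\Sigma(x:A).B$.

Every other term determines all the types in its typing rule. For such a term, $\mathrm{infer}$ tests the premises in order and returns the type in the conclusion.

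**Theorem 6.2 (Principal types and decidable type checking).** Let $\vdash\Gamma$. Both procedures terminate.

1. $\mathrm{level}(A)$ succeeds exactly when $\Gamma\vdash A$. It returns the least $i$ with $\Gamma\vdash_iA$.
2. $\mathrm{infer}(M)$ succeeds exactly when $M$ is typable. It returns a type $T$ such that $\Gamma\vdash M:A$ holds if and only if $\Gamma\vdash T\le A$.

Consequently, all four judgments of BU are decidable.

*Proof.* We prove termination and soundness together, by induction on the expression. The hypothesis ensures that $\mathrm{sub}$ and $\mathrm{ex}$ are called only on well-formed types. They therefore terminate and are sound, by Theorem 5.1 and Lemma 6.1. Each clause is then an instance of a declarative rule, up to subsumption and cumulativity.

For completeness, we show by induction on derivations that $\Gamma\vdash_iA$ implies $\mathrm{level}(A)\le i$, and that $\Gamma\vdash M:A$ implies $\mathrm{infer}(M)\le A$. Both statements include success of the procedure.

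- *Subsumption.* Use transitivity.
- *$\mathsf{El}\,M$ with $M:\mathsf U_i[L,B]$.* By Lemma 6.1 and Theorem 4.10, the exposed type is a universe of level $j\le i$.
- *$\ulcorner A\urcorner$.* If $j\le i$ and $\Gamma\vdash_jA$, then $\mathsf U_j[A,A]\le\mathsf U_i[A,A]$.
- *Abstraction.* Use the subtyping rule for Π with equal input types.
- *Application, with $M:\Pi(x:A).B$ and $N:A$.* The exposed type is some $\Pi(x:A_0).B_0$ with $A\le A_0$, and with $B_0\le B$ under $x:A$. So $N$ checks against $A_0$, and $B_0[N]\le B[N]$ by substitution.
- *Projections, with $M:\Sigma(x:A).B$.* The exposed type is some $\Sigma(x:A_0).B_0$ with $A_0\le A$, and with $B_0\le B$ under $x:A_0$. Soundness gives $M.1:A_0$, so $B_0[M.1]\le B[M.1]$.

In every remaining case, the procedure tests the premises of the rule. These tests succeed by induction and Theorem 5.1.

Finally, a context is checked by running $\mathrm{level}$ on its entries in order. The other judgments are then decided by $\mathrm{level}$, $\mathrm{infer}$ and $\mathrm{sub}$. ∎

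## 7 Undecidability One Level Higher

One might expect decidability to follow from predicativity alone, that is, from the fact that a type variable ranges over smaller types. We show that the level of its *bound* also matters. Let BU⁺ be BU with one further rule:

$$\frac{\Gamma\vdash_{i+1}L}{\Gamma\vdash_{i+1}\mathsf U_i[L,\top]}$$

This universe still classifies only types of level $i$. It is always inhabited, by $\ulcorner\top\urcorner$.

**Lemma 7.1.** Theorems 4.9 and 4.10 hold for BU⁺.

*Proof.* Section 3.3 is unaffected. Call a universe or a neutral type *loose* if its upper bound $B$ satisfies $B^\circ=\top$. We change Definition 4.2 in two ways.

- For a loose $\mathsf U_j[L,B]$ at level $i$, we require $\Gamma\Vdash_iL$ in place of $\Gamma\Vdash_jL$.
- For a loose $\mathsf{El}\,e$, we drop the two semantic conditions on its lower bound $L$, which is no longer a component. The premise of lower for such a type is read declaratively, as $\Gamma\vdash A\le L$.

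The definition remains well founded. Lemmas 4.3, 4.4 and 4.7 keep their proofs. In the universe case of Lemma 4.5(3), a loose $\mathsf{El}\,e$ is computable at level $j$ whatever its lower bound is, and $L\sqsubseteq\mathsf{El}\,e$ follows from $\Gamma\vdash L\le L$.

In Lemma 4.6, the only new cases are those that use lower at a loose type.

- In (1), members of $A$ are normalizable by Lemma 4.5(2). After subsumption they are members of the upper bound, whose head form is $\top$.
- In (2), if the second hypothesis is of this kind, then $\Gamma\vdash A\le A'\le L''$ gives the conclusion by the same rule.
- In (2), suppose the first hypothesis is of this kind and the second uses same. By Lemma 4.1, $A''$ is also loose and $L'\approx L''$. Both bounds are well formed, so $\Gamma\vdash A\le L''$.
- In (2), suppose the first hypothesis is of this kind and the second uses upper. Then $A\sqsubseteq B'$ by top, and induction applies to $A\sqsubseteq B'\sqsubseteq A''$.

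The first change makes the new formation rule sound in Theorem 4.8. The other cases, and the deductions of Theorems 4.9 and 4.10, are unchanged. ∎

The proof of Theorem 5.1 no longer applies, because promotion to a lower bound need not lower the rank. No other algorithm can replace it.

**Theorem 7.2.** Subtyping between well-formed types of BU⁺ is undecidable.

*Proof.* We adapt the looping judgment of Ghelli [1995] so that it counts its iterations. Write $\neg A$ for $A\to\top$ and $\bar k$ for a numeral. Define

$$\begin{aligned}
K&=\mathsf{Nat}\to\mathsf U_0, &K(F)&=\Pi(n:\mathsf{Nat}).\,\mathsf U_0[\mathsf{El}(F\,(\mathsf{succ}\,n)),\top],\\
G(F)&=\Sigma(Y:K(F)).\,\neg\,\mathsf{El}(Y\,\bar0), &\mathit{Loop}&=\Sigma(X:K).\,\neg\,G(X).
\end{aligned}$$

For $F:K$, these are types of level $1$ already in BU, and $K(F)\le K$.

Let $p$ be a program that may halt with the answer yes or no. Its state after $k$ steps is a primitive recursive function of $k$. Using $\mathsf{rec}$, we can therefore compute from $p$ a closed term $T_p:\mathsf{Nat}\to\mathsf U_1$ with

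$$\mathsf{El}(T_p\,\bar k)\approx\begin{cases}\top&\text{if }p\text{ halts at step }k\text{ with yes},\\ \mathsf{Nat}&\text{if }p\text{ halts at step }k\text{ with no},\\ \mathit{Loop}&\text{otherwise.}\end{cases}$$

Define the contexts

$$\Gamma_0=X_0:\Pi(n:\mathsf{Nat}).\,\mathsf U_0[\mathsf{El}(T_p\,n),\top],\qquad\Gamma_{k+1}=\Gamma_k,\;X_{k+1}:K(X_k).$$

Only the declaration of $X_0$ needs the new rule. Each $X_k$ has type $K$ by subsumption. Let $Q_k$ be the judgment

$$\Gamma_k\vdash G(X_k)\le\mathsf{El}(X_k\,\bar0).$$

We analyze $Q_k$ by inversion, which holds by Lemma 7.1. The left side is a Σ type, so only lower applies while the right side is neutral. The successive lower bounds are

$$\mathsf{El}(X_{k-1}\,\bar1),\quad\dots,\quad\mathsf{El}(X_0\,\bar k),\quad\mathsf{El}(T_p\,\bar k).$$

Hence $Q_k$ is equivalent to $\Gamma_k\vdash G(X_k)\le\mathsf{El}(T_p\,\bar k)$. If $p$ halts at step $k$ with yes, this holds by top. If it halts at step $k$ with no, no head rule applies.

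Otherwise $Q_k$ is equivalent to $\Gamma_k\vdash G(X_k)\le\mathit{Loop}$. The first premise of sigma is $K(X_k)\le K$, which holds. The second is

$$\Gamma_{k+1}\vdash\neg\,\mathsf{El}(X_{k+1}\,\bar0)\le\neg\,G(X_{k+1}).$$

By pi, this is equivalent to $Q_{k+1}$.

Thus $Q_0$ is derivable if $p$ halts with yes, and underivable if $p$ halts with no. These two sets of programs are recursively inseparable. ∎

## 8 Discussions

### 8.1 Why the Bounds Must Be Ordered

The premise $L\le B$ cannot be dropped either. A variable $X:\mathsf U_0[\top,\top\to\top]$ would give $\top\le\top\to\top$. The self-application of $\lambda(x:\top).\,x\,x$ would then be typable. This is the known problem of bad bounds [Stucki and Giarrusso 2021].

For the same reason, $\bullet$ is a marker and not a least type. A variable $x$ of a least type would inhabit both $\mathsf U_0[\top,\top]$ and $\mathsf U_0[\bullet,\top\to\top]$, giving $\top\le\mathsf{El}\,x\le\top\to\top$.

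Logically inconsistent contexts cause no such problem. Transport along a false equation can produce a neutral in any well-formed universe. But that neutral records its bounds in the motive of $\mathsf J$, and those bounds are ordered.

### 8.2 Scope of the Result

Conversion in BU is untyped, whereas Jiang and Hu use a typed equality judgment. We do not prove an equivalence between the two presentations. BU has η for functions and codes, but not for pairs or $\top$. It has no impredicative sort.

Subtyping is not antisymmetric. A variable of $\mathsf U_i[A,A]$ decodes to both a subtype and a supertype of $A$, but the result is not convertible to $A$. Adding antisymmetry would make conversion depend on subtyping, and we leave its decidability open.

Our conversion test searches for normal forms. This suffices for decidability, and we make no claim about efficiency.

## 9 Related Work

*Contravariant subtyping in dependent type theory.* Our starting point is the work of Jiang and Hu [2026]. Their semantic subtyping compares output types over the members of the narrower input type, and they prove transitivity with a well-founded measure on the middle type. We follow both ideas. We add bounds as components of neutral types, and use the resulting rank for termination. Contravariant Π types are also treated by Abel et al. [2017], Laurent et al. [2024] and Liu and Weirich [2026], without quantification over bounded types. The typed Kripke structure of our model follows Abel et al. [2018], and our presentation of codes follows Coquand [2013].

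*Decidable bounded quantification.* The algorithm for F<: is due to Curien and Ghelli [1992]. Ghelli [1995] showed that it can diverge, and Pierce [1994] that no algorithm exists. Decidable variants require equal bounds [Cardelli and Wegner 1985], forget the bound when comparing bodies [Castagna and Pierce 1994], or exclude $\top$ from bounds [Katiyar and Sankar 1992]. Laird [2022] and Xiao and Sun [2026] continue this line. For type operators, Pierce and Steffen [1997] and Compagnoni and Goguen [2003] obtain decidability with equal bounds, again by promoting stuck types. Hu and Lhoták [2020] give decidable fragments of D<: by restricting its function rule. These systems admit impredicative instantiation, which BU does not, so their expressiveness is not contained in ours.

*Power types and intervals.* Our universes are stratified versions of the power types of Cardelli [1988] and the interval kinds of Stucki and Giarrusso [2021]. The latter authors prove undecidability with unconstrained bounds. They expect it to persist with ordered bounds because of the full quantifier rule. Aspinall [2000] studies a predicative calculus of power types, with rough typing and a containment semantics. Maclean and Luo [2021] and Bradley and Luo [2023] develop subtype universes for *coercive* subtyping, and obtain their metatheory by translation to a base theory. They already relate bounded quantification to universe levels. Our result concerns subsumptive subtyping with the contravariant rule, a top type and lower bounds.

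*Modules.* Signature matching with manifest and abstract types goes back to Harper and Lillibridge [1994]. That predicativity can make such matching decidable is familiar from ML modules, for example in 1ML [Rossberg 2015]. BU adds subtype bounds and dependency on arbitrary terms. Theorem 7.2 shows that predicative instantiation alone is then insufficient.

## 10 Conclusion

The full contravariant rule for bounded quantification is compatible with decidable type checking in a predicative dependent type theory. It suffices that bounds are ordered and live in the universe that they constrain. Under these conditions, promoting a neutral type and narrowing a binder both descend in the rank of a computability model. This one fact eliminates transitivity and makes the natural algorithm terminate. Allowing lower bounds one level higher preserves normalization and consistency, but makes subtyping undecidable.
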